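# When is the extended formulation of the convex recoloring problem exact on random instances?

Claude

*Autonomous unpublished manuscript*

**Abstract** The LP-relaxation of the extended formulation of Chopra et al. (Math Progr 165:529–548, 2017) for convex recoloring on a tree had an integer optimum on every instance they solved. These instances are random: each edge starts a new color with probability $c$, and each node then receives a uniformly random color with probability $p$. We ask whether this exactness persists as the tree grows. Fix any $0<p<1$, take any tree on $n$ nodes of which at least half are leaves, and let $n^{-1/4}\le c\le c_0$, where $c_0>0$ is a small constant depending on $p$. We show that the relaxation has an integer optimum with probability at least $1-e^{-p/(3c)}-o(1)$, and that its additive gap is bounded in probability. We also show that the failure probability need not vanish. On complete binary trees it stays bounded away from zero for all fixed $p,c\in(0,1)$, and for small fixed $c$ it is asymptotically at least $e^{-6p/c}$.

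**Mathematics Subject Classification** 90C05 Linear programming · 90C10 Integer programming · 90C27 Combinatorial optimization · 60C05 Combinatorial probability

## 1 Introduction

Moran and Snir [13] introduced the convex recoloring problem to measure how well a character fits a phylogenetic tree. Campêlo et al. [3] approached it by integer programming, and Chopra et al. [6] gave a compact extended formulation. Our starting point is an observation made in the experiments of [6].

Let $T=(V,E)$ be a tree with $n$ nodes. A *subtree* is a set of nodes that is empty or induces a connected subgraph. A *good coloring* with colors $1,\dots,k$ is a family of pairwise disjoint subtrees $S_1,\dots,S_k$. Given a coloring $C:V\to\{1,\dots,k\}$, let $w_t(S)$ be the number of nodes $u\in S$ with $C(u)=t$. As in the experiments of [3,6], all nodes have unit weight.

**Problem 1.1** [Convex Recoloring (CR)] Given $(T,C)$, find a good coloring that maximizes $\sum_t w_t(S_t)$, the number of nodes that keep their color.

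The CR problem is NP-hard even on paths [13]. Bar-Yehuda et al. [2] approximate the minimum number of recolored nodes within $2+\epsilon$. Column generation formulations are studied in [4,5], and Lin et al. [11] compare formulations for general graphs.

Chopra et al. [6] solved 137 instances drawn from the random model of [3], and their LP-relaxation had an integer optimum in all of them. As supporting evidence they showed that the relaxation is integral for a single color. That result does not control the competition among colors, and positive gaps do occur on short randomly colored paths [4]. We therefore ask how likely the relaxation is to be exact in the model of [3] when the tree is large. We know of no earlier analysis of this model.

For other problems, exactness of an LP on random inputs is often proved by showing that a planted solution is optimal, as in Bagaria et al. [1] and Del Pia et al. [7]. A second approach assumes that the optimum is stable under perturbation [12]; Lang et al. [10] extend it to approximate recovery on noisy stable instances. In our setting the planted coloring is generally not optimal, since a color erased by the noise can gain a node elsewhere, and ties are common. We must therefore construct the optimum together with its certificate.

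Let $c$ be the probability that an edge starts a new color and $p$ the probability of noise, so that each color lands on about $p/c$ noisy nodes. Our answer has three parts.

- Fix $p\in(0,1)$ and let $n^{-1/4}\le c\le c_0(p)$. On every tree with at least $n/2$ leaves, the relaxation is exact with probability at least $1-e^{-p/(3c)}-o(1)$. No bound on the degrees is needed.
- Under the same assumptions, the additive gap is bounded in probability, although the optimum grows linearly in $n$.
- On complete binary trees, the failure probability does not tend to zero for any fixed $p,c\in(0,1)$. For small $c$, its exponent has order exactly $p/c$.

The constant $c_0(p)$ given by our proof is very small. We do not claim that it covers the particular values of $c$ tested in [6].

In Sect. 2, we describe the relaxation and the model and state our results. In Sect. 3, we solve a subproblem in which colors stay where they were planted. In Sect. 4, we extend its dual solution to the full relaxation and bound the gap by a count of explicit obstructions. In Sect. 5, we estimate this count and prove the lower bound. In Sect. 6, we list open questions.

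## 2 The extended formulation on random instances

For a function $P$ on $V$ we write $P(S)=\sum_{v\in S}P(v)$. The *volume* of $S\subseteq V$ is $\operatorname{vol}(S)=\sum_{v\in S}\deg_T(v)$.

### 2.1 The LP-relaxation of Chopra et al. [6]

The relaxation maximizes $\sum_{u\in V}x_{u,C(u)}$ over $x,y\ge0$ subject to

$$\sum_{t=1}^k x_{ut}\le1\quad\text{for }u\in V,\tag{1}$$

$$\sum_{u\in V}x_{ut}-\sum_{e\in E}y_{et}\le1\quad\text{for }t=1,\dots,k,\tag{2}$$

$$y_{et}\le x_{ut}\quad\text{for }e\in E,\ u\in e,\ t=1,\dots,k.\tag{3}$$

Let $z_{LP}$ be its optimal value and $z_{IP}$ that of the CR problem. The relaxation is *exact* if $z_{LP}=z_{IP}$, that is, if it has an integer optimal solution.

For a single color, the extreme points of the polytope defined by (2), (3) and nonnegativity are the incidence vectors of the subtrees ([6, Theorem 3.1]; see also [9]). A feasible solution thus amounts to a random subtree for each color, with every node covered with total probability at most 1. In particular, our results also apply to the column generation relaxation of [4,5].

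Given *prices* $P:V\to\mathbb R_{\ge0}$, these random subtrees have expected total price at most $P(V)$. The nodes of any set $Z\subseteq V$ contribute at most $|Z|$ to the objective. Hence

$$z_{LP}\le|Z|+P(V)+\sum_{t=1}^k\ \max_{S\text{ subtree}}\bigl(w_t(S\setminus Z)-P(S)\bigr).\tag{4}$$

### 2.2 The random instances of Campêlo et al. [3]

The model has parameters $c,p\in(0,1)$, denoted by $p_c$ and $p_n$ in [6]. Each edge is *cut* with probability $c$. The components $H_1,\dots,H_k$ left after deleting the cut edges are the *homes* of the colors. Each node is *noisy* with probability $p$ and *clean* otherwise. A clean node of $H_t$ has color $t$, and a noisy node has a uniformly random color from $\{1,\dots,k\}$. All choices are made independently.

**Theorem 2.1** *For every $p\in(0,1)$ there is $c_0>0$ with the following property. If $T$ has at least $n/2$ leaves and $n^{-1/4}\le c\le c_0$, then for every integer $j\ge0$,*

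$$\Pr(z_{LP}-z_{IP}>j)\le\frac{e^{-p/(3c)}}{j+1}+o(1).$$

*The last term tends to zero as $n\to\infty$, uniformly in $T$, $c$ and $j$.*

The assumption on the leaves holds for every rooted phylogeny whose internal nodes have at least two children.

A rooted tree is *binary* if every internal node has exactly two children. The *height* of a node is the number of edges on a longest downward path from it.

**Theorem 2.2** *Fix $p,\gamma,\alpha\in(0,1)$. Consider binary trees with $n\to\infty$ nodes, at least $\alpha n$ of which have height 4, and let $c\to\gamma$. Then*

$$\liminf\Pr\Bigl(z_{LP}-z_{IP}\ge\tfrac12\Bigr)\ge\frac{\alpha\gamma^2p^5}{18}\bigl((1-\gamma)(1-p)\bigr)^{31}e^{-5p/\gamma}.$$

Large complete binary trees satisfy the assumption with $\alpha=1/32$.

**Corollary 2.3** *There is $c_1=c_1(p,\alpha)>0$ such that the following hold for the trees of Theorem 2.2.*

(a) *For fixed $c\le c_1$, every limit point of $\Pr(z_{LP}>z_{IP})$ lies in $[e^{-6p/c},e^{-p/(3c)}]$.*

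(b) *If $n^{-1/4}\le c=c(n)\le c_1$, then $\Pr(z_{LP}=z_{IP})\to1$ if and only if $c\to0$.*

*Proof* For small $\gamma$, the bound in Theorem 2.2 exceeds $e^{-6p/\gamma}$. Together with Theorem 2.1 this gives (a). For (b), apply Theorem 2.1 if $c\to0$. Otherwise apply Theorem 2.2 to a subsequence on which $c$ has a positive limit. □

## 3 A subproblem of the CR problem—keeping the colors in their homes

In this section and the next we fix an outcome of the model, with $n\ge2$, and a constant $\eta>0$. The value of $\eta$ is chosen in Sect. 5.

Let $g(S)$ be the number of clean nodes in $S$, and put $g_t=g(H_t)$. The *hull* $K_t\subseteq H_t$ is the smallest subtree containing the clean nodes of $H_t$. Let $B_t$ be the set of noisy nodes of color $t$.

A noisy leaf of $T$ lies in no hull, so its color can take it without disturbing any hull. The difficult colors are those without such a leaf. We put

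$$U=\{t: B_t\text{ contains no leaf of }T\},\qquad N=\bigcup_{t\in U}B_t,$$

and call $t$ *needy* if $t\in U$ and $g_t=0$.

### 3.1 Cores and cells

We first identify the part of each home that its color will not give up. A *branch* of $H_t$ is either $H_t$ itself or one of the two components obtained by deleting an edge of $H_t$. A branch $D$ is *weak* if

$$g(D)\le2\eta\operatorname{vol}(D)+|D\cap N|+3.\tag{5}$$

Let $W$ be the union of the weak branches of all homes. The *core* of color $t$ is $Q_t=H_t\setminus W$. The components of the subgraph induced by $W$ are the *cells*. A cell may meet several homes, and a nonempty intersection of a cell with $H_t$ is a single component of $H_t\setminus Q_t$.

**Lemma 3.1** *If $Q_t\ne\emptyset$, then $Q_t$ is a subtree of $K_t$, $g_t\ge4$, and every component of $H_t\setminus Q_t$ is a weak branch. If $Q_t=\emptyset$, then $H_t$ is the union of at most two weak branches.*

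*Proof* The complement of a branch in $H_t$ is a subtree, so $Q_t$ is an intersection of subtrees and is itself a subtree. If it is empty, then by the Helly property of subtrees one of these complements is empty or two of them are disjoint. This proves the second statement.

Let $Q_t\neq\emptyset$. Then $H_t$ is not weak, so $g_t\ge4$. The components of $H_t\setminus K_t$ are branches without clean nodes and are therefore weak, so $Q_t\subseteq K_t$. Finally, let $uv$ join a component $D\ni u$ of $H_t\setminus Q_t$ to $v\in Q_t$. Some weak branch contains $u$, and it does not contain $v$. The only branch that contains $u$ but not $v$ is $D$. □

**Lemma 3.2** *Let $Q_t\neq\emptyset$, and let $P\ge0$ satisfy $g(D)>P(D)+2$ for every branch $D$ of $H_t$ that is not weak. Then the maximum of $w_t-P$ over the subtrees of $K_t$ exceeds 2, and every maximizer contains $Q_t$.*

*Proof* The value of $K_t$ is at least $g(H_t)-P(H_t)>2$, so a maximizer $S$ is nonempty. Suppose that $S$ misses $v\in Q_t$. The component $D$ of $H_t\setminus S$ containing $v$ is a branch that is not weak. The value of the subtree $(S\cup D)\cap K_t$ then exceeds that of $S$ by at least $g(D)-P(D)>0$, a contradiction. □

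### 3.2 Integrality of the subproblem

Let $G$ be the bipartite multigraph whose vertices are the cells and the colors of $U$. Each node $u\in N\cap W$ is an edge of $G$, joining its cell to $C(u)$. Two parallel edges count as a cycle.

Let $Z$ be a set of noisy nodes that meets every cycle of $G$. In the subproblem, color $t$ chooses a set from the following family $\mathcal S_t$.

- If $g_t\ge1$, then $\mathcal S_t$ consists of the subtrees of $K_t$.
- If $t$ is needy, then $\mathcal S_t$ consists of $\emptyset$ and the singletons of $B_t\setminus Z$.
- Otherwise $\mathcal S_t=\{\emptyset\}$.

**Theorem 3.3** *There are pairwise disjoint sets $S^0_t\in\mathcal S_t$ and prices $\sigma:V\to[0,1]$, vanishing outside $N$, such that*

(a) *$S_t^0$ maximizes $w_t-\sigma$ over $\mathcal S_t$;*

(b) *every node $u$ with $\sigma(u)>0$ belongs to some $S^0_t$;*

(c) *$S^0_t$ contains $Q_t$, and contains $K_t\cap R$ for every cell $R$ disjoint from $N$.*

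*Proof* Consider the linear program that chooses a probability distribution on each $\mathcal S_t$, covers each node of $N$ with total probability at most 1, and maximizes the expected value of $\sum_tw_t(S_t)$. Nodes outside $N$ need no constraint, since at most one color can use them. The dual minimizes

$$\sigma(N)+\sum_t\max_{S\in\mathcal S_t}\bigl(w_t(S)-\sigma(S)\bigr)$$

over $\sigma\ge0$ supported on $N$. Lowering a price $\sigma(u)>1$ to 1 can increase only the term of the color whose hull contains $u$, and by no more than the amount saved. We may thus fix an optimal $\sigma\le1$. By (5), Lemma 3.2 and complementary slackness, every set used by color $t$ in an optimal solution contains $Q_t$.

Take an optimal solution. For $u\in B_t\setminus Z$ with $t$ needy, let $\phi_u$ be the probability that $t$ chooses $\{u\}$. Then $\phi_u=0$ unless $u\in W$.

We define a random *state* for each cell $R$. Sample the sets $S_t$ of the colors with $g_t\ge1$, and record their intersections with $R$. Then select each node $u\in R$ for which $\phi_u$ is defined with overall probability $\phi_u$, doing so only when $u$ is uncovered. This is possible because $u$ is uncovered with probability at least $\phi_u$. The state of a needy color is its random choice from $\mathcal S_t$.

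The two ends of an edge $u$ of $G-Z$ at a needy color give the same probability to the event that $u$ is selected. Since $G-Z$ is a forest, the states can be coupled so that they agree on all these events. To do so, root each component and sample each state conditionally on the outcome for the edge to its parent. This is the standard gluing argument for tree-structured graphical models [14].

For $g_t\ge1$, now take the union of $Q_t$ and the sets recorded for $t$. This union is a subtree of $K_t$. Indeed, if $Q_t\neq\emptyset$, every nonempty recorded set is connected and adjacent to $Q_t$; if $Q_t=\emptyset$, the home lies in one cell. Together with the choices of the needy colors, we obtain a random integer solution whose expected value is optimal. Let $(S^0_t)$ be an optimal outcome. Complementary slackness gives (a) and (b), and $Q_t\subseteq S_t^0$.

Finally, let a cell $R$ meet $K_t$ but not $N$, and put $D=H_t\cap R$. Adding $D\cap K_t$ to $S^0_t$ gives a subtree at no extra price, so $S^0_t$ contains all clean nodes of $D$. If $Q_t=\emptyset$, this forces $S_t^0=K_t$. Otherwise every node of $K_t\cap D$ lies on a path from a clean node of $D$ to $Q_t$, and hence in $S_t^0$. □

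## 4 A comparison of the LP-relaxation with the subproblem

In the full problem a color may also connect several of its noisy nodes to one another or to its hull. To make most such connections unprofitable, we put additional prices on the cores:

$$\pi(v)=\eta\deg_T(v)\ \text{ for }v\notin W,\qquad\pi(v)=0\ \text{ for }v\in W.$$

The dependence on the degree is what allows us to treat trees of unbounded degree.

### 4.1 Links

The connections that remain cheap are called *links* of color $t$. There are two kinds.

- A *pair link* consists of two distinct nodes of $B_t$, its *ends*, such that the path $\Gamma$ joining them has $\pi(\Gamma)<1$.
- A *home link* has one end $u\in B_t\setminus K_t$, where $K_t\ne\emptyset$. Its *anchor* $a$ is the node of $K_t$ nearest to $u$. Its path $\Gamma$ is the path from $u$ to $a$ with $a$ removed, and we require $\pi(\Gamma)<1$.

The *zone* of a link is the union of $\Gamma$ with all cells that meet $\Gamma$ or contain the anchor. It is a subtree of $\pi$-price less than 1.

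A subtree $S$ *touches* $H_t$ if some node of $H_t$ is in $S$ or adjacent to $S$. The *excess* of $S$ counts its coincidences of color:

$$\operatorname{ex}(S)=\sum_t\max\bigl(0,\ |S\cap B_t|-1+\mathbf 1[S\text{ touches }H_t]\bigr).$$

It does not decrease when $S$ grows. We call the instance *regular* if there is an integer $L\ge2$ such that

(R1) there are at most $L$ links, and $|B_t|\le L$ for all $t$;

(R2) for $2\le i\le L$, every subtree $S$ with $\operatorname{ex}(S)\ge i$ has $\pi(S)\ge2i$.

**Lemma 4.1** *In a regular instance, distinct links have disjoint zones. A subtree $D$ meets the paths of at most $\pi(D)+1$ links.*

*Proof* A subtree containing the paths of two distinct links has excess at least 2. If the colors differ, each contributes at least 1. If both have color $t$, the subtree contains three nodes of $B_t$, or contains two and touches $H_t$. Two intersecting zones would form such a subtree of $\pi$-price less than 2, contrary to (R2).

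Now let $D$ meet the paths of $i\ge2$ links, and let $S$ be the union of $D$ with these paths. All the ends are distinct, so $\operatorname{ex}(S)\ge i$. By (R1) and (R2), $2i\le\pi(S)<\pi(D)+i$. □

A node is *flagged* if it lies in $N$ or in a home $H_t$ with $t\in U$. A link is *bad* if

(B1) its zone contains a flagged node; or

(B2) it is a pair link of a color $t$ with $Q_t=\emptyset$, and the cell containing $H_t$ meets $N$ or the zone of some link.

Let $X$ be the number of bad links plus the number of cycles of $G$.

### 4.2 A dual certificate

**Theorem 4.2** *Every regular instance satisfies $z_{LP}-z_{IP}\le X$.*

*Proof* Form $Z$ by taking one end of each bad link and one edge of each cycle of $G$. Then $|Z|\le X$. Let $(S^0_t)$ and $\sigma$ be given by Theorem 3.3.

*Step 1: the prices.* Call a link *active* if it has no end in $Z$. An active link is not bad; in particular, its color is not in $U$. It is *blocked* if its path meets a hull $K_s$ with $g_s\ge2$, and *open* otherwise.

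For each blocked link, put a *toll* of 1 on one node where its path meets such a hull. Let $\tau$ be the vector of tolls, and set

$$P=\sigma+\pi+\tau.$$

A cell containing a toll lies in the zone of the corresponding link. By Lemma 4.1 and the failure of (B1), that toll is the only price in the cell. By Theorem 3.3(c), every toll in $K_t$ therefore lies in $S_t^0$. The path of an open link avoids $N$, the tolls and, by Lemma 3.1, the cores. Its $P$-price is thus zero.

*Step 2: $S_t^0$ maximizes $w_t-P$ over $\mathcal S_t$.* Suppose first that $g_t=0$. All nodes with $\pi+\tau>0$ belong to sets $S_s^0$ of other colors. Hence $P=\sigma$ on $S_t^0$ and $P\ge\sigma$ elsewhere, which proves the claim.

Let $g_t\ge1$. By Lemma 4.1, every branch $D$ satisfies

$$P(D)\le|D\cap N|+2\eta\operatorname{vol}(D)+1.$$

By (5) and Lemma 3.2, it suffices to compare $S_t^0$ with the subtrees of $K_t$ that contain $Q_t$. The intersections of such a subtree with the components $D$ of $H_t\setminus Q_t$ can be chosen independently, so we consider one $D$ at a time.

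If $D$ has no toll, then $P=\sigma$ on $D$, and $S_t^0\cap D$ is optimal by Theorem 3.3(a). If $D$ has a toll, it is the only price on $D$, and $S_t^0\cap D=K_t\cap D$. Any competitor either pays the toll or misses a clean node of $D$. This proves the claim.

Write $\lambda_t^0=w_t(S^0_t)-P(S^0_t)$. We have $\lambda_t^0>2$ if $Q_t\ne\emptyset$. If $Q_t=\emptyset$ and $g_t\ge1$, then $\lambda^0_t\ge1$: compare with a single clean node if $K_t$ has no toll, and with $K_t$ if it has one.

*Step 3: the coloring.* If $g_t\ge2$, or $t\in U$, or $t$ has an open home link, let $S_t$ be the union of $S_t^0$ and the paths of the open home links of $t$. The anchors lie in $S^0_t$ by Theorem 3.3(c), so $S_t$ is a subtree. For every other color, let $S_t$ be the path of one of its open pair links if there is one, and one of its noisy leaves otherwise.

We check that these sets are disjoint. Paths of open links are disjoint from one another and avoid the hulls with $g_t\ge2$. They avoid $S_t^0$ for $t\in U$, since its nodes are flagged. If $g_t=1$ and $t$ has an open home link, the single node of $K_t$ lies in the zone of that link, and so on no other link's path. Finally, a chosen noisy leaf lies in no hull, is not in $N$, and is on no path of a link of another color.

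Every node of positive $P$-price lies in some $S^0_t$ with $g_t\ge2$ or $t$ needy, and these sets have been kept. Therefore

$$\sum_tP(S_t)=P(V).\tag{6}$$

Let $\lambda_t=w_t(S_t)-P(S_t)$, and let $h_t$ be the number of open home links of $t$. By construction and Step 2,

$$\lambda_t\ge\lambda_t^0+h_t,\qquad\text{and}\qquad\lambda_t\ge1\ \text{ unless $t$ is needy}.\tag{7}$$

Moreover, $\lambda_t\ge2$ whenever $t$ has an open pair link. This follows from the construction if $g_t\le1$, and from Step 2 if $Q_t\neq\emptyset$. In the remaining case $H_t$ carries no price, because (B2) fails, and so $\lambda_t\ge g_t\ge2$.

*Step 4: optimality.* We show that every subtree $S$ satisfies

$$w_t(S\setminus Z)-P(S)\le\lambda_t.\tag{8}$$

Suppose that $S$ meets $K_t$. The subtree $S\cap K_t$ contributes at most $\lambda_t^0$ to the left-hand side. A component $Y$ of $S\setminus K_t$ touches $H_t$ and contributes $j-P(Y)$, where $j=|Y\cap B_t\setminus Z|$. This is nonpositive if $j=0$, and also if $j\ge2$, by (R2). If $j=1$, it is at most 1, and it is positive only if $Y$ contains the path of an open home link of $t$. The total is at most $\lambda^0_t+h_t$, and (8) follows from (7).

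Suppose that $S$ misses $K_t$, and put $j=|S\cap B_t\setminus Z|$. The case $j=0$ is clear. If $j=2$ and these two nodes form an open pair link, the left-hand side is at most $2\le\lambda_t$. In all other cases,

$$\pi(S)+\tau(S)\ge j-1.$$

This is trivial for $j=1$, follows from the definitions for $j=2$, and follows from (R2) for $j\ge3$. The left-hand side of (8) is then at most $1-\sigma(u)$ for any $u\in S\cap B_t\setminus Z$. This is at most $\lambda_t$, by Theorem 3.3(a) and Step 2 if $t$ is needy and by (7) otherwise.

Combining (4), (6) and (8) gives $z_{LP}\le|Z|+\sum_tw_t(S_t)\le X+z_{IP}$. □

## 5 Probabilistic results

In Sects. 5.1 and 5.2 we work under the assumptions of Theorem 2.1, with $n$ large. We fix the following constants, which depend only on $p$:

$$\theta=p+\frac{1-p}{e},\quad\xi=\sqrt\theta,\quad\eta=-\frac{\ln\theta}{28},\quad\beta=1-\ln(1-\xi),\quad M=2\beta+7.$$

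Put $\delta=e^{-0.4p/c}$. We take $c_0$ so small that, for all $c\le c_0$,

$$ce^M\le\eta,\qquad\delta e^2\le\eta,\qquad e^{-0.45p/c}\le\delta/2.\tag{9}$$

The letter $\kappa$ denotes constants that depend only on $p$ and may change from line to line.

Let $\mathcal F$ be the $\sigma$-field generated by the set of cut edges and the set of noisy nodes. Given $\mathcal F$, the colors of the noisy nodes are independent and uniform. Let $\ell$ be the number of noisy leaves, and define the events

$$\mathcal E_0=\{k\ge cn/2,\ \ \ell/k\ge0.45p/c\},\qquad\mathcal E=\mathcal E_0\cap\{|U|\le\delta k\}.$$

Since $cn\ge n^{3/4}$, binomial concentration gives $\Pr(\mathcal E_0)=1-o(1)$.

Condition on $\mathcal F$, within $\mathcal E_0$. The events $t\in U$ are pairwise negatively correlated, and each has probability $(1-1/k)^\ell\le e^{-0.45p/c}$. The inequalities of Markov and Chebyshev bound the probability that $|U|>\delta k$ by

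$$\min\{\delta^{1/8},\,2/(\delta k)\}\le2k^{-1/16}.$$

Hence $\Pr(\mathcal E)=1-o(1)$.

### 5.1 A bound for closed subtrees

A nonempty subtree is *closed* if it contains every cell that it meets. Cells and zones are closed. Every nonempty subtree extends to a closed one of the same $\pi$-price.

Let $b(S)$ be the number of edges leaving $S$, and put

$$\mu(S)=\xi^{|S|}(1-\xi)^{b(S)}e^{-\eta\operatorname{vol}(S)}.$$

We sum these weights by a device familiar from percolation theory [8]. If each edge is kept independently with probability $\xi$, then $\xi^{|S|-1}(1-\xi)^{b(S)}$ is the probability that $S$ is a component. There are at most $n$ components, and $v^je^{-\eta v}\le(j/\eta)^j$ for $v\ge0$. Summing over nonempty subtrees, we obtain

$$\sum_S\mu(S)\operatorname{vol}(S)^j\le n\,(j/\eta)^j\qquad\text{for }j\ge1.\tag{10}$$

The cells depend on the colors through $N$. The next lemma accounts for this dependence.

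**Lemma 5.1** *Fix disjoint nonempty subtrees $S_1,\dots,S_m$, a set $J\subseteq V$ and $r\ge0$. Let $A$ be an event determined by $\mathcal F$ and the colors of the leaves and of $J$, such that $\Pr(A\cap\mathcal E\mid\mathcal F)\le\varepsilon$ always. Then the probability that $A\cap\mathcal E$ occurs and every $S_i$ is closed with $\pi(S_i)\le r$ is at most*

$$\varepsilon\,e^{2|J|+Mm(2+r/\eta)}\prod_{i=1}^m\mu(S_i).$$

*Proof* Let $S$ be closed with $\pi(S)\le r$. Let $f(S)$ be the number of cut edges with an end in $S$, and put $\rho=\operatorname{vol}(S\setminus W)\le r/\eta$.

Deleting the core nodes and the cut edges from $S$ leaves at most $1+\rho+f(S)$ components. Since $S$ is closed, each such component $Y$ is a component of some $H_t\setminus Q_t$. By Lemma 3.1, at most one uncut edge leaves $Y$, and

$$g(Y)\le4\eta\operatorname{vol}(Y)+2|Y\cap N|+6.$$

It follows that

$$b(S)\le2(1+\rho+f(S)),\qquad g(S)\le4\eta\operatorname{vol}(S)+2|S\cap N|+7(1+\rho+f(S)).$$

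Consequently $\Phi(S)\ge1$, where

$$\Phi(S)=\exp\Bigl(4\eta\operatorname{vol}(S)+2|S\cap N|+M\bigl(1+r/\eta+f(S)\bigr)-g(S)-\beta b(S)\Bigr).$$

The required probability is thus at most $\mathbb E\bigl[\mathbf 1_{A\cap\mathcal E}\prod_i\Phi(S_i)\bigr]$.

Put $S^*=\bigcup_iS_i$. First condition on $\mathcal F$ and on the colors of the leaves and of $J$. This determines $U$, $A$ and $\mathcal E$. The set $N$ contains no leaves and no clean nodes. On $\mathcal E$, the other nodes outside $J$ belong to $N$ independently, each with probability at most $\delta$. By (9), the conditional expectation of $e^{2|S^*\cap N|}$ is then at most $e^{2|J|+\eta\operatorname{vol}(S^*)}$.

The remaining factors of $\prod_i\Phi(S_i)$ are determined by $\mathcal F$, so we may next replace $\mathbf 1_{A\cap\mathcal E}$ by $\varepsilon$. Since $T$ is a tree, fewer than $m$ edges join two of the $S_i$, and hence $\sum_if(S_i)\le f(S^*)+m$. By independence and (9),

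$$\mathbb E\,e^{Mf(S^*)-g(S^*)}\le e^{\eta\operatorname{vol}(S^*)}\theta^{|S^*|}.$$

It remains to check that $\theta^{|S|}e^{-\beta b(S)+6\eta\operatorname{vol}(S)}\le\mu(S)$ for each $S=S_i$. This follows from $\operatorname{vol}(S)\le2|S|+b(S)$, $e^{14\eta}=1/\xi$ and $7\eta\le1$. □

### 5.2 The upper bound

*Proof of Theorem 2.1* Put $L=\lfloor n^{1/3}\rfloor$ and $q=2/(cn)\le2n^{-3/4}$, so that $1/k\le q$ on $\mathcal E_0$. Conditional probabilities below are taken given $\mathcal F$, within $\mathcal E_0$.

A *match* in a subtree $S$ is an event of one of two kinds:

- two given nodes $u\neq v$ of $S$ are noisy and have the same color;
- a given node $u\in S$ is noisy and has the color of the home of a given node $v$ in or adjacent to $S$.

There are at most $3\operatorname{vol}(S)^2$ matches in $S$, each of conditional probability at most $q$. In each use of Lemma 5.1, $J$ is the set of nodes named in the event, and we sum over subtrees by (10).

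*Condition (R1).* Given $\mathcal F$, each $|B_t|$ is binomial with mean at most $2n^{1/4}$. Thus $\max_t|B_t|\le L$ with probability $1-o(1)$. A link is determined by its zone and one match in that zone. By Lemma 5.1 with $m=r=1$, the expected number of links on $\mathcal E$ is at most $\kappa qn=O(n^{1/4})$. By Markov's inequality, (R1) holds with probability $1-o(1)$.

*Condition (R2).* If (R2) fails for $i$, it fails for a closed subtree $S$. Fix an order on $V$. The excess of $S$ is the number of its noisy nodes whose color is that of a touched home or of an earlier noisy node of $S$. Hence $i$ matches occur, with distinct nodes $u$, and with $v$ earlier than $u$ in each match of the first kind. Exposing the colors in order shows that any such list has conditional probability at most $q^i$.

Lemma 5.1 with $r=2i$ bounds the probability that $\mathcal E$ holds and (R2) fails by

$$\sum_{i=2}^L(\kappa q)^i\sum_S\mu(S)\operatorname{vol}(S)^{2i}\le n\sum_{i=2}^L(\kappa i^2q)^i.$$

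The terms with $i\le24$ contribute $O(nq^2)=o(1)$. The others also contribute $o(1)$, because $i^2q\le2n^{-1/12}$. The instance is therefore regular with probability $1-o(1)$.

We now bound the expectation of $X$ on the event that $\mathcal E$ holds and the instance is regular.

*Links satisfying (B1).* Condition further on the colors of at most three nodes, including a node $v'$. For $v'$ to be flagged, one of two specified colors must be absent from the remaining noisy leaves. This has probability at most

$$2(1-1/k)^{\ell-3}\le2\delta.$$

A given match together with a given flagged node therefore has conditional probability at most $2\delta q$. These links contribute at most $\kappa\delta qn$.

*Links satisfying (B2).* Let such a link have color $t$, ends $u,v$ and zone $S$, and let $R$ be the cell containing $H_t$. Then $R\cap S=\emptyset$, since otherwise $R\subseteq S$ and $\operatorname{ex}(S)\ge2$, contrary to (R2). Both $u$ and $v$ have the color of the home of some node of $R$. For given nodes, this has conditional probability at most $q^2$.

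If $R$ meets $N$, it contains a flagged node. We apply Lemma 5.1 to $S$ and $R$ with $\varepsilon=2\delta q^2$. Otherwise $R$ lies in the zone $S'$ of another link. This zone is disjoint from $S$ and has a match of its own, so we apply the lemma to $S$ and $S'$ with $\varepsilon=q^3$. The total contribution is at most

$$\kappa\delta q^2n^2+\kappa q^3n^2=\kappa\delta q^2n^2+O(n^{-1/4}).$$

*Cycles of $G$.* A cycle through distinct cells $R_1,\dots,R_m$ gives distinct noisy non-leaf nodes $u_i,v_i\in R_i$ with $C(v_i)=C(u_{i+1})\in U$, indices taken modulo $m$. Given $\mathcal F$ and the colors of the leaves, this has probability at most $(|U|/k^2)^m\le(\delta q)^m$ on $\mathcal E$. By Lemma 5.1 with $r=0$, the cycles contribute at most $\sum_{m\ge1}(\kappa\delta qn)^m$.

Since $qn=2/c$ and $\delta=e^{-0.4p/c}$, we may decrease $c_0$ so that these contributions add up to at most

$$\kappa\delta/c^2+o(1)\le e^{-p/(3c)}+o(1).$$

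By Theorem 4.2, a regular instance with gap greater than $j$ has $X\ge j+1$. Markov's inequality completes the proof. □

### 5.3 The lower bound

The obstruction is easiest to see on a path colored

$$1,\ 1,\ 2,\ 3,\ 2,\ 1,\ 1.$$

A good coloring keeps at most four nodes. In the relaxation, color 1 takes either the whole path or its first two nodes, color 2 takes either of its nodes, and color 3 takes its node or nothing, each choice with probability $1/2$. This solution has value $9/2$. We show that a variant of it occurs with positive probability.

*Proof of Theorem 2.2* Let $n>31$. A *site* $F$ consists of a node $v_4$ of height 4 and all its descendants. Sites are disjoint and have at most 31 nodes. In each site, fix a downward path $v_4v_3v_2v_1$ in which $v_i$ has height $i$. Both children of $v_1$ are leaves. For $i=2,3,4$, let $D_i$ consist of the other child of $v_i$ and its descendants.

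Call $F$ *prepared* if the following two conditions hold:

- among the edges with an end in $F$, the cut edges are exactly the three that enter $v_4$, $D_2$ and $D_3$ from above;
- the noisy nodes of $F$ are exactly $v_1,v_2,v_3$.

Sites are prepared independently, each with probability at least $c^3p^3((1-c)(1-p))^{31}$. A prepared site is the union of three homes, each containing a clean node.

For a prepared site, let $A_F$ be the event that $C(v_1)=C(v_3)=t$ and $C(v_2)=t'$ for distinct colors with $g_t=g_{t'}=0$, and that no other noisy node has color $t$, $t'$ or the color of a home in $F$.

We claim that $A_F$ forces a gap of at least $1/2$. Let $s$ be the color of $v_4$, and put $m=|D_4|+1\ge2$ and $d=|D_2|+|D_3|$. Consider a good coloring of $F$. If color $s$ takes both $v_4$ and $v_1$, it keeps at most $m+2$ nodes, and $t,t'$ keep none. Otherwise $s$ keeps at most $m$ nodes, and $t,t'$ together keep at most two. The integer optimum on $F$ is thus at most $d+m+2$.

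In the relaxation, give $D_2$ and $D_3$ to their own colors. Let $s$ take its whole home or $D_4\cup\{v_4\}$, let $t$ take $v_1$ or $v_3$, and let $t'$ take $v_2$ or nothing, each choice with probability $1/2$. This is feasible and has value $d+m+5/2$.

The subtrees $F$ and $V\setminus F$ have no color in common. Hence $z_{IP}$ is the sum of their integer optima, and the fractional solution on $F$ can be combined with an integer optimum on $V\setminus F$. This proves the claim.

It remains to estimate the probability that some $A_F$ occurs. Let $\nu$ be the number of noisy nodes, $Y$ the number of prepared sites, and $h$ the number of colors with $g_t=0$. Each noisy leaf whose edge is cut gives such a color. With probability $1-o(1)$,

$$k=(\gamma+o(1))n,\qquad\nu=(p+o(1))n,\qquad h\ge pk/3,$$

$$Y\ge(1-o(1))\,\alpha n\gamma^3p^3\bigl((1-\gamma)(1-p)\bigr)^{31}.$$

Condition on cut edges and noisy nodes satisfying these estimates. For each prepared site,

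$$\Pr(A_F)=\frac{h(h-1)}{k^3}\Bigl(1-\frac5k\Bigr)^{\nu-3}.$$

If $A_F$ and $A_{F'}$ both occur for distinct sites, the ten colors involved are distinct. Therefore

$$\Pr(A_F\cap A_{F'})\le\Bigl(\frac{h(h-1)}{k^3}\Bigr)^2\Bigl(1-\frac{10}k\Bigr)^{\nu-6}\le(1+o(1))\Pr(A_F)\Pr(A_{F'}).$$

Put $\Lambda=\sum_F\Pr(A_F)$. By the second moment inequality, some $A_F$ occurs with probability at least $\Lambda/(1+(1+o(1))\Lambda)$. The estimates above give $\Lambda\ge(1-o(1))\Lambda_0$, where

$$\Lambda_0=\tfrac19\,\alpha\gamma^2p^5\bigl((1-\gamma)(1-p)\bigr)^{31}e^{-5p/\gamma}<1.$$

The lower limit of the probability is thus at least $\Lambda_0/2$. □

## 6 Concluding remarks

We analyzed the extended formulation of [6] in the random model on which it was tested. In a regular instance, a gap requires a bad link or a cycle of $G$. Under the assumptions of Theorem 2.1, and up to events of vanishing probability, both involve a color that appears on no noisy leaf. Such colors are exponentially rare in $p/c$. The noise itself therefore helps the relaxation, because it gives almost every color a leaf to fall back on. For fixed $p$ and $c$, the rare exceptions still produce a gap with positive probability on complete binary trees.

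Three questions remain open. The first is whether $-c\ln\Pr(z_{LP}>z_{IP})$ has a limit on complete binary trees when $n\to\infty$ and then $c\to0$; our bounds confine its limit points to $[p/3,6p]$. The second is whether the gap stays bounded in probability for all $p$ and $c$, including the value $c=1/2$ used in [6]. The third concerns the range $c<n^{-1/4}$, where the colors are fewer and several coincidences may interact.
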